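# A short proof of the invariance principle for two-stage change-point estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider equidistant regression with i.i.d. errors of finite variance and a regression function that is Lipschitz continuous apart from one jump of size $\Delta_n$. Müller and Song (1997) refine a pilot estimate of the jump location, accurate to within $a_n$, by maximizing a weighted difference of local means. We give a short proof of their main theorem: when $\Delta_n\to0$, the rescaled criterion converges to a two-sided Brownian motion with triangular drift. An exact identity and one maximal inequality yield a single expansion, which gives both this theorem and the rate $O_p(n^{-1}\Delta_n^{-2})$ for fixed or shrinking jumps. Of their three conditions on $a_n$, we need only $a_n/\Delta_n\to0$ and $na_n\Delta_n^2\to\infty$. For shrinking jumps, the limit law of the estimator follows if the change point is not too close to an end of the search interval. This proviso is missing from the published statement and cannot be omitted. It holds for the kernel pilot, and for any pilot once $a_n$ is doubled.

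*Keywords:* Brownian motion; Change point; Cumulative sums; Maximal inequality; Nonparametric regression; Rate of convergence; Weak convergence

## 1. Introduction

A jump in an otherwise smooth regression curve can be located by comparing one-sided kernel smoothers, as in Müller (1992). Müller and Song (1997) added a second, local step and showed that it attains the parametric rate. Their main result is an invariance principle for the criterion maximized in that step. A related two-step method was studied by Gijbels et al. (1999). Wu and Zhou (2019) treat many jumps and dependent, nonstationary errors, with a logarithmic factor in the rate. For a mean that is constant on either side of the change, rates and limit laws are given by Bai (1994) and Antoch et al. (1995).

The usual proofs split the criterion into signal and noise. Since the weights and both sample means move with the split point, this produces several remainder terms. Müller and Song bound them twice: in an argument by contradiction for the rate, and by Taylor expansions for the limit process.

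We show that these terms need not be separated. Apart from rounding, the increment of the criterion is exactly a positive multiple of one partial sum of centered observations. The centering is a convex combination of the two sample means at the *true* change point. Its weights stay away from 0 and 1, which gives the rate. Near the change point they tend to $\frac12$, which gives the triangular drift. No preliminary consistency result, separate lower bound for the drift, or Taylor expansion is needed.

The model is

$$y_i=h(x_i)+\Delta_n1_{[\tau,1]}(x_i)+\varepsilon_i,\qquad x_i=i/n,\quad i=1,\dots,n, \tag{1.1}$$

with change point $\tau\in(0,1)$, a Lipschitz function $h$, and jump size $|\Delta_n|=\gamma_n^{-1}$. The jump is either fixed or "contiguous", meaning that $\gamma_n\to\infty$.

The closest relative of our identity (Lemma 4.1) is a classical fact: if the two levels are held fixed, increments of the least-squares criterion are multiples of partial sums centered at the midpoint of the levels. See Hinkley (1970), and Kaul et al. (2020) for estimators that plug in preliminary levels. Lemma 4.1 is an exact counterpart in which the levels are refitted at every split point. We have not found it in the literature, although the function $\alpha$ used in it and the noise-free case occur in Müller and Song (1997, Section 5 and the proof of Lemma 4.3). The dyadic use of Kolmogorov's inequality and the final argmax argument are standard; for the latter, compare Kim and Pollard (1990).

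Assumptions and results are in Section 2. Section 3 discusses the condition on the pilot that is required for the limit law of the estimator; the main proofs do not depend on that section. The expansion and the rate are proved in Section 4, and weak convergence in Section 5.

## 2. The estimator and main results

We use the following assumptions.

(A1) For each $n$ the errors $\varepsilon_i$ are i.i.d. from a fixed distribution with mean 0 and variance $\sigma^2<\infty$.

(A2) The function $h$ is Lipschitz continuous on $[0,1]$, with constant $L$.

(A3) $\gamma_n\to\infty$ (contiguous case). Alternatively,

(A3′) $\Delta_n=\Delta\ne0$ for all $n$ (fixed case).

(A4) The pilot estimator $\tilde\tau$ satisfies $P(|\tilde\tau-\tau|\le a_n)\to1$, where $\gamma_na_n\to0$ and $\gamma_n^2/(na_n)\to0$.

Müller and Song also require $na_n^2\gamma_n^{-1}\to0$, which we do not use. The pilot may depend on the data in any way.

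Put $[r_0,r_1]=[\tilde\tau-a_n,\tilde\tau+a_n]$ and $[s_0,s_1]=[\tilde\tau-2a_n,\tilde\tau+2a_n]$. Writing $\bar y_S$ for the average of the $y_i$ with $x_i\in S$, the criterion is

$$T_n(t)=[(t-s_0)(s_1-t)]^{1/2}\{\bar y_{[t,s_1]}-\bar y_{[s_0,t)}\}. \tag{2.1}$$

The two-stage estimator maximizes $|T_n|$ over $[r_0,r_1]$. Because $T_n$ has jumps, the supremum need not be attained. We therefore let $\hat\tau$ be any random point of $[r_0,r_1]$ with

$$|T_n(\hat\tau)|\ge\sup_{[r_0,r_1]}|T_n|-(n\gamma_n)^{-1}. \tag{2.2}$$

Every exact maximizer qualifies. A point at which the supremum is only approached lies within $n^{-2}$ of a point satisfying (2.2), so the results cover that convention too.

**Theorem 2.1.** *Assume* (A1), (A2), (A4), *and either* (A3) *or* (A3′). *Then $|\hat\tau-\tau|=O_p(n^{-1}\gamma_n^2)$. In the fixed case this is $O_p(n^{-1})$.*

The main theorem concerns the process

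$$Z_n(u)=n\gamma_n^{-1}\,\frac{[(\tau-s_0)(s_1-\tau)]^{1/2}}{s_1-s_0}\,\bigl\{|T_n(\tau+n^{-1}\gamma_n^2u)|-|T_n(\tau)|\bigr\}. \tag{2.3}$$

On any bounded interval it is well defined with probability tending to 1, and we set it to 0 otherwise. Its paths are left-continuous, and we read the Skorokhod space $\mathscr D$ accordingly. Since the limit is continuous, one may equally use right-continuous versions. Let $W$ be a standard two-sided Brownian motion.

**Theorem 2.2.** *Under* (A1)–(A4), *in the contiguous case, for every $M>0$,*

$$Z_n(u)\Rightarrow Z(u)=\sigma W(u)-\tfrac12|u|\quad\text{in }\mathscr D([-M,M]). \tag{2.4}$$

To pass from the criterion to its maximizer, we need the search interval to leave room on both sides of $\tau$:

(A5) $n\gamma_n^{-2}(a_n-|\tilde\tau-\tau|)\to\infty$ in probability.

**Theorem 2.3.** *Under* (A1)–(A5), *in the contiguous case,*

$$n\gamma_n^{-2}(\hat\tau-\tau)\xrightarrow{\mathscr L}\sigma^2\operatorname*{arg\,max}_{u\in\mathbb R}\{W(u)-\tfrac12|u|\}. \tag{2.5}$$

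Theorems 2.1 and 2.2 contain the theorems with the same numbers in Müller and Song (1997). Their Theorem 2.3 is stated without (A5), and Section 3 shows that it is false in that form.

Three outside results enter the proofs: Kolmogorov's inequality, Donsker's theorem (Billingsley, 1968), and the fact that $W(u)-\frac12|u|$ almost surely has a unique maximizer on $\mathbb R$ (Bhattacharya and Brockwell, 1976). Error distributions that vary with $n$ are discussed at the end of Section 5.

## 3. The pilot estimator

Condition (A5) cannot be dropped. Take $\sigma>0$, $\tau=\frac12$, $\gamma_n=n^{1/10}$, $a_n=n^{-1/2}$ and $\tilde\tau=\frac12+a_n$. Then (A4) holds, and so does $na_n^2\gamma_n^{-1}\to0$. But $r_0=\tau$, so $\hat\tau\ge\tau$. The limit in (2.5) is symmetric and almost surely nonzero, so (2.5) fails.

The same can happen with a pilot that satisfies (A4) for every $\tau$. Take any such pilot and reset it to $\frac12+a_n$ whenever it falls within $a_n$ of $\frac12$.

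The remedy is simple. If (A4) holds with $a_n$, then (A4) and (A5) both hold with $2a_n$, because $n\gamma_n^{-2}a_n\to\infty$.

For the kernel pilot of Müller and Song, doubling is unnecessary. Let $K$ have bounded variation on $[0,1]$, with $c=\int_0^1K>0$. Let $y(x)$ be the observation at the design point nearest to $x$, and put

$$D_n(x)=\int_0^1K(v)\{y(x+a_nv)-y(x-a_nv)\}\,dv.$$

Away from the ends of $[0,1]$, this is the difference of one-sided kernel estimates, with bandwidth $a_n$, whose absolute value their pilot maximizes.

**Theorem 3.1.** *Assume* (A1)–(A4) *and $|D_n(\tilde\tau)|\ge|D_n(\tau)|$. Then* (A5) *holds.*

**Proof.** We use $Y$, $N$, $\delta$, $u_i$ and the bound (4.6) from Section 4. The function $v\mapsto\{y(\tau+a_nv)-h(\tau)\}/\Delta_n$ has a primitive $F_n$ that interpolates $Y(Nv)/N$ linearly between the points $(u_i+\delta/2)/N$. By (4.6), $\sup_{|v|\le2}|F_n(v)-v^+|=o_p(1)$. Integration by parts gives

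$$\Delta_n^{-1}D_n(\tau+a_ns)=\int_{|s|}^1K(v)\,dv+o_p(1),\quad\text{uniformly in }|s|\le1.$$

Choose $\kappa\in(0,1)$ with $\kappa\sup|K|\le c/2$. The integral equals $c$ at $s=0$, and is at most $c/2$ in absolute value for $1-\kappa\le|s|\le1$. With (A4), this gives $P(|\tilde\tau-\tau|\le(1-\kappa)a_n)\to1$, and (A5) follows. □

## 4. Proofs: Consistency

We assume the conditions of Theorem 2.1. Put $\delta=\Delta_n^2$ and $N=n\delta a_n$. Then $\delta$ is bounded, $N\to\infty$ and $a_n\to0$.

We use the local coordinate $u=n\delta(t-\tau)$, in which the design points $u_i=n\delta(x_i-\tau)$ have spacing $\delta$. For large $n$, a subinterval of $[-4N,4N]$ of length $\ell$ contains $k$ of these points, where

$$|\delta k-\ell|\le\delta. \tag{4.1}$$

The window $[s_0,s_1]$ becomes $[-A,B]$, with $A+B=4N$. The search interval becomes $I=[-A+N,B-N]$. We also use the larger interval $J=[-A+N/2,B-N/2]$.

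By (A4) we may work on the event $\{0\in I\}$. There $N\le A,B\le3N$, and hence $[-N/2,N/2]\subset J$. Define

$$\rho(u)=[(A+u)(B-u)]^{1/2},\qquad\alpha(u)=\Bigl[\frac{A+u}{B-u}\Bigr]^{1/2},\qquad\theta(u)=\frac{\alpha(u)}{\alpha(u)+\alpha(0)}.$$

On $J$, both $A+u$ and $B-u$ lie in $[N/2,7N/2]$, so $\frac17\le\alpha^2\le7$ and

$$N\le\rho(u)\le2N,\qquad\tfrac18\le\theta(u)\le\tfrac78. \tag{4.2}$$

Let $\sum_0^u$ denote the sum over $0\le u_i<u$ when $u\ge0$, and minus the sum over $u\le u_i<0$ when $u<0$. Standardize the data by $z_i=\{y_i-h(\tau)\}/\Delta_n$, and put

$$Y(u)=\delta\sum\nolimits_0^uz_i,\qquad W_n(u)=-\Delta_n\sum\nolimits_0^u\varepsilon_i.$$

The two means and the criterion, with lengths in place of counts, are

$$m_-(u)=\frac{\delta}{A+u}\sum_{u_i\in[-A,u)}z_i,\qquad m_+(u)=\frac{\delta}{B-u}\sum_{u_i\in[u,B]}z_i,\qquad C(u)=\rho(u)\{m_+(u)-m_-(u)\}.$$

Writing $\mu_\pm=m_\pm(0)$, we have

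$$(A+u)\,m_-(u)=A\mu_-+Y(u),\qquad(B-u)\,m_+(u)=B\mu_+-Y(u). \tag{4.3}$$

The first lemma is algebraic and holds for arbitrary data.

**Lemma 4.1.** *For $-A<u<B$,*

$$C(u)-C(0)=\frac{A+B}{\rho(u)}\Bigl\{\bigl[\theta(u)\mu_++(1-\theta(u))\mu_-\bigr]u-Y(u)\Bigr\}. \tag{4.4}$$

**Proof.** Write $\alpha=\alpha(u)$ and $\alpha_0=\alpha(0)$. By (4.3),

$$C(u)=\alpha B\mu_+-\alpha^{-1}A\mu_--(\alpha+\alpha^{-1})Y(u).$$

Subtracting the value at 0 and using $A=\alpha_0^2B$, we get

$$C(u)-C(0)=\frac{(\alpha^2-\alpha_0^2)B}{\alpha}\cdot\frac{\alpha\mu_++\alpha_0\mu_-}{\alpha+\alpha_0}-(\alpha+\alpha^{-1})Y(u).$$

Since $\alpha^2(B-u)=A+u$, the first fraction equals $(\alpha+\alpha^{-1})u$. Finally, $\alpha+\alpha^{-1}=(A+B)/\rho(u)$. □

The second lemma is the only estimate of the noise that we need. It does not involve the pilot, so the dependence of the window on the data causes no difficulty. Let $u^+=\max(u,0)$. All order symbols below are uniform over the stated range of $u$.

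**Lemma 4.2.** *We have $G_n:=\sup_u|W_n(u)|/(1+|u|)^{3/4}=O_p(1)$, and*

$$Y(u)=u^+-W_n(u)+o(1)|u|+O(\delta),\qquad|u|\le4N. \tag{4.5}$$

*In particular,*

$$\sup_{|u|\le4N}|Y(u)-u^+|=o_p(N). \tag{4.6}$$

**Proof.** Kolmogorov's inequality states that $P(\max_{j\le k}|S_j|>\lambda)\le\operatorname{var}(S_k)/\lambda^2$ for partial sums $S_j$ of independent centered variables. Split the line into the sets $2^k\le1+|u|<2^{k+1}$, and apply the inequality on each side of 0:

$$P(G_n>\lambda)\le\sum_{k\ge0}P\Bigl(\sup_{|u|\le2^{k+1}}|W_n(u)|>\lambda2^{3k/4}\Bigr)\le\frac{2\sigma^2}{\lambda^2}\sum_{k\ge0}\frac{2^{k+1}+\delta}{2^{3k/2}}.$$

The series is bounded in $n$, so $G_n=O_p(1)$. Next,

$$z_i=1_{\{u_i\ge0\}}+\varepsilon_i/\Delta_n+\{h(x_i)-h(\tau)\}/\Delta_n.$$

For $|u_i|\le4N$, the last term is at most $4L\gamma_na_n=o(1)$ in absolute value. Summing and using (4.1) gives (4.5). Since $G_n(1+4N)^{3/4}=o_p(N)$, (4.6) follows. □

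Together, the two lemmas give the expansion on which all three theorems rest.

**Lemma 4.3.** *For $u\in J$,*

$$Z_n(u)=\frac{\rho(0)}{\rho(u)}\bigl\{W_n(u)+\theta(u)u-u^++o_p(1)|u|+O_p(\delta)\bigr\}. \tag{4.7}$$

**Proof.** We have $A\mu_-=-Y(-A)$ and $B\mu_+=Y(B+)$, the right limit at $B$. Hence (4.6) gives $\mu_-=o_p(1)$ and $\mu_+=1+o_p(1)$. By (4.3) and (4.6), on $J$,

$$m_-(u)=\frac{u^+}{A+u}+o_p(1),\qquad m_+(u)=\frac{B-u^+}{B-u}+o_p(1).$$

The leading terms lie in $[0,1]$. The second exceeds the first by $A/(A+u)$ if $u\ge0$ and by $B/(B-u)$ if $u<0$, hence by at least $\frac14$. So $m_\pm=O_p(1)$ on $J$, and with probability tending to 1, $C>0$ throughout $J$.

By (4.1), the averages of the $z_i$ over $[-A,u)$ and $[u,B]$ equal $m_-(u)$ and $m_+(u)$ up to factors $1+O(\delta/N)$. As $\rho\le2N$, (2.1) gives

$$n\Delta_nT_n\bigl(\tau+u/(n\delta)\bigr)=C(u)+O_p(\delta).$$

Taking absolute values and using $C>0$, we obtain from (2.3)

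$$Z_n(u)=\frac{\rho(0)}{A+B}\{C(u)-C(0)\}+O_p(\delta).$$

Now apply (4.4). Its square bracket is $\theta(u)+o_p(1)$, and $Y(u)$ is given by (4.5). Since $\frac12\le\rho(0)/\rho(u)\le2$, this proves (4.7). □

**Proof of Theorem 2.1.** Let $\hat u=n\delta(\hat\tau-\tau)\in I$. By (2.2) and $Z_n(0)=0$,

$$Z_n(\hat u)\ge\sup_IZ_n-\delta\ge-\delta. \tag{4.8}$$

By (4.2), $\theta(u)u-u^+\le-|u|/8$ on $J$. Thus (4.7) gives

$$\bigl(\tfrac18-o_p(1)\bigr)|\hat u|\le G_n(1+|\hat u|)^{3/4}+O_p(1).$$

Hence $1+|\hat u|\le O_p(1)(1+|\hat u|)^{3/4}$, that is, $\hat u=O_p(1)$. □

## 5. Proofs: Weak convergence

From now on $\delta\to0$.

**Proof of Theorem 2.2.** For large $n$, $[-M,M]\subset J$. Since $A,B\ge N\to\infty$, the ratios $(A+u)/A$ and $(B-u)/B$ tend to 1 uniformly on $[-M,M]$. So $\rho(0)/\rho(u)\to1$ and $\theta(u)\to\frac12$ uniformly there. As $\frac12u-u^+=-\frac12|u|$ and $G_n=O_p(1)$, (4.7) becomes

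$$\sup_{|u|\le M}\bigl|Z_n(u)-W_n(u)+\tfrac12|u|\bigr|=o_p(1). \tag{5.1}$$

On each side of 0, $W_n(u)$ is $\pm\gamma_n^{-1}$ times a partial sum of $\gamma_n^2|u|+O(1)$ i.i.d. errors, and the two sides are independent. By Donsker's theorem each side converges weakly to $\sigma$ times a Brownian motion. Thus $W_n\Rightarrow\sigma W$, and (2.4) follows. □

**Proof of Theorem 2.3.** By Brownian scaling, $Z$ has an almost surely unique maximizer $U$, distributed as the right side of (2.5). Let $F\subset\mathbb R$ be closed and nonempty, and take $M$ so large that $F_M=F\cap[-M,M]$ is nonempty.

By (A5), $[-M,M]\subset I$ with probability tending to 1. On that event, (4.8) shows that $\hat u\in F_M$ implies $\sup_{F_M}Z_n\ge\sup_{[-M,M]}Z_n-\delta$. Both suprema are continuous functionals at continuous paths, so Theorem 2.2 gives

$$\limsup_nP(\hat u\in F_M)\le P\Bigl(\max_{F_M}Z=\max_{[-M,M]}Z\Bigr)\le P(U\in F)+P(|U|>M).$$

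Let $M\to\infty$. Since $\hat u=O_p(1)$, we obtain $\limsup_nP(\hat u\in F)\le P(U\in F)$. By the portmanteau theorem, this is (2.5). □

**Remark.** Suppose that the error distribution varies with $n$, with mean 0 and variance $\sigma^2$ throughout. Section 4 and (5.1) use only independence and these two moments, so they are unchanged. Theorem 2.1 therefore still holds, and by (5.1), (2.4) holds if and only if $W_n\Rightarrow\sigma W$.

By Prokhorov (1956), this convergence holds under the Lindeberg condition that $E[\varepsilon_1^21_{\{|\varepsilon_1|>\eta\gamma_n\}}]\to0$ for every $\eta>0$. Some such condition is needed when $\sigma>0$. If the errors equal $\pm\sigma n$ with probability $1/(2n^2)$ each, and 0 otherwise, then $W_n\equiv0$ with probability tending to 1.
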